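\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{thm}[Thm]{Theorem}
\newtheorem{corollary}[Thm]{Corollary}
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{proposition}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\title[Stable Convex Reconstruction at Redundancy $4+\varepsilon$]{Frames of Redundancy $4+\varepsilon$ for Convex Phaseless Reconstruction with Dimension-Free Stability}
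\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many magnitudes of frame coefficients a convex program needs in order to recover every signal with a noise amplification that does not grow with the dimension. Fix $q\geq 1$ and $\varepsilon>0$. We show that $\C^n$ has a Parseval frame of at most $(4+\varepsilon)qn$ vectors whose lifted analysis map is bounded below, from the nuclear norm to $\ell^1$, on all self-adjoint operators with at most $q$ negative eigenvalues. The bound depends only on $q$ and $\varepsilon$. The factor $4$ is optimal, and in $\R^n$ the same bound holds with $(2+\varepsilon)qn$ vectors. For $q=1$ these frames make PhaseLift uniformly stable at any redundancy above the one that injectivity requires. In Gaussian noise its mean-square error, modulo the global phase, is then at most a constant multiple of the Cram\'er--Rao bound of any injective complex Parseval frame. The frames are specially designed and partly random, and the constants are not estimated.
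\end{abstract}

\maketitle

{\bf AMS (MOS) Subject Classification Numbers}: 15A29, 42C15, 90C22, 94A12

\medskip

{\bf Key words:} Frame, phase retrieval, PhaseLift, signature, Lipschitz bound

\section{Introduction}

The subject of this paper is the recovery of a vector $x\in\C^n$, up to a global phase, from noisy values of the intensities $|\ip{x}{f_k}|^2$, where $\{f_1,\dots,f_m\}$ is a frame. The intensities depend linearly on the operator $xx^*$. PhaseLift \cite{CSV13} drops the rank constraint and fits the data with an arbitrary nonnegative operator. We determine the redundancy $m/n$ above which a frame can make this convex procedure succeed for every $x$, with a stability constant independent of $n$.

For injectivity alone the critical redundancy is $4$. Generic frames are injective when $m\geq 4n-2$ \cite{BCE06}, and in fact when $m\geq 4n-4$ \cite{CEHV15}, whereas $m\geq 4n-O(\log n)$ is necessary \cite{HMW13}. Balan \cite{Bal16} organized the stability theory around the cones $\Sc^{p,q}$ of self-adjoint operators with at most $p$ positive and at most $q$ negative eigenvalues. Injectivity amounts to a lower bound for the lifted analysis map on $\Sc^{1,1}$. His reconstruction algorithm searches a larger set than the rank-one operators, and its error estimate needs a lower bound on $\Sc^{2,1}$. This is his Assumption~A, which he expected generic frames to satisfy from redundancy $6$ on. PhaseLift needs a lower bound on the much larger cone $\Sc^{n,1}$. For fixed $p,q$ the cone $\Sc^{p,q}$ has dimension about $2(p+q)n$, so a parameter count suggests that each relaxation has to be paid for with more measurements.

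The known results for $\Sc^{n,1}$ are of two kinds. Gaussian frames give dimension-free error bounds when $m\geq Cn$ with a sufficiently large constant $C$ \cite{CL14}; see also \cite{DH14}, and \cite{KKRT16} for higher rank. Algebraic constructions have a small explicit redundancy. Kech \cite{Kec18}, building on Chen et al.\ \cite{Che13}, found $5n-6$ vectors for which PhaseLift recovers every signal, and five orthonormal bases with this property appear in \cite{CHKST16}. Both \cite{Kec18} and \cite{CHKST16} leave the size of the stability constant open. The algorithm of Bodmann and Hammen \cite{BH17} uses $6n-3$ vectors and has error bounds that depend on $n$. There are also dimension-free bounds that compare signals only with other signals. They hold for real Gaussian frames of any redundancy above $2$ \cite{BW15}, and for three suitable unitary operators on a non-atomic $L^2$ space \cite{LOPT26}. Bounds of that kind do not control a convex relaxation.

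We prove that, to first order in $n$, the relaxation and the dimension-free constant together cost no measurements. For every $\varepsilon>0$ there is $c>0$ such that every $\C^n$ has a Parseval frame with $m\leq(4+\varepsilon)n$ and
\begin{equation}\label{eq:intro}
\sum_{k=1}^m \Big|\ip{Yf_k}{f_k}-|\ip{x}{f_k}|^2\Big|\;\geq\; c\,\norm{Y-xx^*}_1
\qquad\text{for all } x\in\C^n,\ Y\geq 0 .
\end{equation}
More generally, for fixed $q$ and any $p\geq q$, the critical redundancy for a dimension-free bound on $\Sc^{p,q}$ is exactly $4q$. It does not depend on $p$. These are existence results for a particular family of frames. We claim nothing about generic or Gaussian frames of the same size, and we do not estimate $c$.

The frames are concatenations in the sense of Forney \cite{For66}. A Gaussian map sends the signal to about $2n/b$ blocks of a fixed length $b$, and each block is measured with one small frame of about $2qb$ vectors. This is roughly half of what would be needed to determine the block. The main observation is that it still suffices to control one triangular half of the lifted block, with an arbitrarily small relative error. A probabilistic argument then shows that these triangular halves together control the whole operator.

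Several ingredients have earlier sources. Reading the signature of a matrix from its first nonzero antidiagonal is the method of \cite{Che13}. Frames of polynomial evaluations are used in \cite{BH15,Kec18}. For $q=1$ the sign condition in Lemma \ref{l:order} is a form of von Weizs\"acker's lower bound on kinetic energy \cite{Wei35}, including its current term. The properties we require of the Gaussian blocks are quantitative analogues of the subspace designs of Guruswami and Xing \cite{GX13}.

Section \ref{sec2} fixes the notation and states the results that we quote. Section \ref{sec3} contains the main theorem, the analysis of the two layers of the frame, and the proof. In Section \ref{sec4} we derive error bounds for PhaseLift and for a convex criterion from \cite{Bal16}, and we compare them with the Cram\'er--Rao bound. Section \ref{sec5} concludes.

\section{Background\label{sec2}}

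\subsection{Problem Definition and Notations}

Let $\K$ be $\R$ or $\C$, and put $\beta=\dim_\R\K\in\{1,2\}$. The scalar product on $\K^n$ is $\ip{x}{y}=y^*x$. We write $\Sym(\K^n)$ for the real vector space of self-adjoint matrices. For a matrix, $\norm{\cdot}_1$ is the nuclear norm and $\norm{\cdot}_2$ is the Frobenius norm. For a data vector in $\R^m$ the same symbols denote the $\ell^1$ and $\ell^2$ norms. The Euclidean norm of a signal is $\norm{x}$.

A spanning set $\{f_1,\dots,f_m\}\subset\K^n$ is a frame. It has upper bound $B$ if $\sum_k f_kf_k^*\leq B I$, and it is Parseval if $\sum_kf_kf_k^*=I$. Its lifted analysis map and its intensity map are
\[
\Ac:\Sym(\K^n)\to\R^m,\quad \Ac(T)=(\ip{Tf_k}{f_k})_{1\leq k\leq m},
\qquad \alpha(x)=\Ac(xx^*).
\]
The frame is called injective if $\alpha(x)$ determines $xx^*$. For a Parseval frame the spectral theorem gives
\begin{equation}\label{eq:upper}
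\norm{\Ac(T)}_1\leq\norm{T}_1,\qquad \sum_{k=1}^m\Ac(T)_k=\tr T .
\end{equation}

As in \cite{Bal16}, $\Sc^{p,q}$ is the set of self-adjoint matrices with at most $p$ positive and at most $q$ negative eigenvalues. Thus $\Sc^{n,q}\subset\Sym(\K^n)$ restricts only the negative eigenvalues, and likewise $\Sc^{b,q}\subset\Sym(\K^b)$. The number of negative eigenvalues of $T$ is the largest dimension of a subspace on which $T$ is negative definite. Three facts follow:
\begin{enumerate}
\item $\Sc^{n,q}$ is closed, and invariant under multiplication by positive scalars;
\item if $T\in\Sc^{n,q}$ and $E\in\K^{b\times n}$, then $ETE^*\in\Sc^{b,q}$;
\item $\Sc^{n,q}$ is the set of differences $Y-X$ with $Y\geq0$ and $X\in\Sc^{q,0}$.
\end{enumerate}
Our problem is to reverse the inequality in (\ref{eq:upper}) on $\Sc^{n,q}$, up to a factor independent of $n$, with $m$ as small as possible.

\subsection{Existing Results}

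The first theorem describes what is known without stability constants. We use only part (1), and only to show that our count is optimal.

\begin{thm}\label{t:known}
Let $\K=\C$ and fix $q\geq1$.
\begin{enumerate}
\item {\rm(\cite{HMW13}, \cite{KVW15}; see also \cite[Section III]{Kec18})} If $\ker\Ac\cap\Sc^{q,q}=\{0\}$, then $m\geq 4q(n-q)-O(\log n)$.
\item {\rm(\cite{Kec18})} For $n\geq3$ there is a frame of $5n-6$ vectors with $\ker\Ac\cap\Sc^{n,1}=\{0\}$.
\item {\rm(\cite{Che13}, \cite{Kec18})} For $n>2q$ there are $4q(n-q)+n-2q$ linear functionals on $\Sym(\C^n)$, not required to have rank one, whose common kernel meets $\Sc^{n,q}$ only at $0$.
\end{enumerate}
\end{thm}

The proofs use two standard estimates. A standard Gaussian matrix has independent entries, distributed as $g$ if $\K=\R$ and as $(g+\ii g')/\sqrt2$ if $\K=\C$, where $g,g'$ are independent $\mathcal N(0,1)$ variables.

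\begin{thm}\label{t:tools}
\mbox{}
\begin{enumerate}
\item {\rm(\cite[Theorem II.13]{DS01}, applied to real and imaginary parts)} A standard Gaussian $N\times n$ matrix $G$ with $N\geq n$ satisfies $G^*G\leq 18N\,I$ with probability at least $1-2e^{-N/2}$.
\item {\rm(\cite[Chapter 5]{YC04})} For a bounded semialgebraic set of dimension $d$ there is a constant $C$ such that, for $0<t<1$, the set can be covered by at most $Ct^{-d}$ balls of radius $t$.
\end{enumerate}
\end{thm}

\section{New Analysis Results\label{sec3}}

\begin{thm}\label{t:main}
Let $\K\in\{\R,\C\}$, let $q\geq1$ be an integer and let $\varepsilon>0$. There is a constant $c=c(q,\varepsilon)\in(0,1]$ such that every $\K^n$ has a Parseval frame with
\[
m\leq(2\beta+\varepsilon)\,q\,n
\]
vectors that satisfies
\begin{equation}\label{eq:main}
c\,\norm{T}_1\leq\norm{\Ac(T)}_1\leq\norm{T}_1\qquad\text{for all } T\in\Sc^{n,q}.
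\end{equation}
The lower bound remains true after any set of at most $cn$ coordinates of $\Ac(T)$ is deleted.
\end{thm}

The proof is in Subsection \ref{subsec3.3}. We first state two consequences.

Call $\varrho$ a \emph{stable redundancy} for $\Sc^{p,q}$ if there is $c>0$ such that, for all large $n$, some Parseval frame for $\C^n$ with $m\leq\varrho n$ satisfies $\norm{\Ac(T)}_1\geq c\norm{T}_1$ on $\Sc^{p,q}$. We allow $p=\infty$, meaning $p=n$.

\begin{corollary}\label{c:threshold}
Fix an integer $q\geq 1$ and let $q\leq p\leq\infty$. The infimum of the stable redundancies for $\Sc^{p,q}$ is $4q$.
\end{corollary}

The second consequence is a dual form of (\ref{eq:main}). It provides exact dual certificates with bounded coefficients and a uniform spectral gap.

\begin{corollary}\label{c:dual}
Take a frame from Theorem \ref{t:main}. For every orthogonal projection $P$ of rank at most $q$ there are $w_1,\dots,w_m\in[-1,1]$ such that
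\begin{equation}\label{eq:dual}
c\,(I-P)\;\leq\;\sum_{k=1}^m w_kf_kf_k^*\;\leq\; I-P .
\end{equation}
\end{corollary}

\begin{remark}
For $\K=\C$ and $q=1$, the operators $f_kf_k^*$ form one quantum measurement with at most $(4+\varepsilon)n$ outcomes. By (\ref{eq:main}) it preserves the trace distance between any pure state and any other state, pure or mixed, up to the factor $c$. By (\ref{eq:dual}), the infidelity of a state with any chosen pure state is given, up to the same factor, by the mean of a bounded function of the outcome.
\end{remark}

\begin{remark}
For $\K=\R$ and $q=1$, injectivity forces $m\geq2n-1$ \cite{BCE06}, and $c$ must tend to $0$ with $\varepsilon$; compare \cite{BW15}. To see this, take a unit vector $u$ orthogonal to $n-1$ frame vectors. Among the other $m-n+1$, select the $n-1$ with the largest values of $|\ip{u}{f_k}|$, and take a unit vector $v$ orthogonal to them. Then $T=\frac12(uv^*+vu^*)\in\Sc^{1,1}$ has $\norm{T}_1=1$, and Cauchy--Schwarz gives $\norm{\Ac(T)}_1^2\leq(m-2n+2)/(m-n+1)$.
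\end{remark}

\subsection{Analysis of the inner frame\label{subsec3.1}}

Fix $b\geq1$ and index the coordinates of $\K^b$ by $0,\dots,b-1$. For $S\in\Sym(\K^b)$ define the \emph{triangular part} $\Delta(S)$ and the polynomial $S(s,t)$ by
\[
\Delta(S)_{kl}=\begin{cases}S_{kl},&k+l<b,\\ 0,&k+l\geq b,\end{cases}
\qquad\qquad S(s,t)=\sum_{k,l}S_{kl}\,s^kt^l .
\]
So $S=\Delta(S)$ means that this polynomial has total degree less than $b$. The aim of this subsection is the following result.

\begin{proposition}\label{p:inner}
For all $b,q\geq1$ and $\theta>0$ there is a family of $\beta q(b+1)$ vectors $g_j\in\K^b$ such that
\begin{equation}\label{eq:inner}
\norm{\Delta(S)}_2\leq\sum_j|\ip{Sg_j}{g_j}|+\theta\,\norm{S}_2\qquad\text{for all } S\in\Sc^{b,q}.
\end{equation}
\end{proposition}

The number of vectors does not depend on $\theta$. This will let us choose $\theta$ after the constants of the outer map have been fixed.

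\begin{lemma}\label{l:order}
Let $S\in\Sc^{b,q}$ be nonzero. Write $S(s,t)=(s-t)^dQ(s,t)$, where the polynomial $Q(\xi,\xi)$ is not identically zero. Then $d\leq2q$. If $d=2q$, then $(-1)^qQ(\xi,\xi)\geq0$ for all real $\xi$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{l:order}]
Fix $\xi\in\R$ with $Q(\xi,\xi)\neq0$, and form the matrix of Taylor coefficients
\[
H_{kl}=\frac{1}{k!\,l!}\,\partial_s^k\partial_t^lS(\xi,\xi),\qquad 0\leq k,l\leq d .
\]
It has the form $H=VSV^*$ with a real matrix $V$. So $H$ is self-adjoint and has at most $q$ negative eigenvalues. Moreover
\[
H_{kl}=0\quad(k+l<d),\qquad H_{k,d-k}=(-1)^{d-k}\binom dkQ(\xi,\xi)\neq0 .
\]
Multiply the entries with $k+l>d$ by a real parameter that goes from $1$ to $0$. The determinant stays constant and nonzero, so the signature does not change.

The resulting antidiagonal matrix is a direct sum of $\lceil d/2\rceil$ blocks of size two and, when $d$ is even, the central entry. Each block of size two is invertible with zero diagonal, so it has one negative eigenvalue. Hence $\lceil d/2\rceil\leq q$. If $d=2q$, these blocks already supply $q$ negative eigenvalues. The central entry $(-1)^q\binom{2q}{q}Q(\xi,\xi)$ must then be positive.
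\end{proof}

We now define the vectors. Let $D=\ii\,\frac{d}{dt}$ if $\K=\C$, and $D=\frac{d^2}{dt^2}$ if $\K=\R$. For $\xi,\tau\in\R$ put
\[
g(\xi,\tau)=\Big(\big[e^{\tau D}t^k\big]_{t=\xi}\Big)_{0\leq k<b}\in\K^b .
\]
In the complex case this is $(1,z,\dots,z^{b-1})$ with $z=\xi+\ii\tau$. In the real case its entries are the heat polynomials. Put $\ell=\beta q$. For $\eta>0$ consider the staggered grid
\begin{equation}\label{eq:grid}
\Gamma_\eta=\Big\{\big(\xi,\ \eta(j+(-1)^\xi)\big)\ :\ \xi=0,1,\dots,b,\quad j=1,\dots,\ell\Big\},
\end{equation}
which has $\beta q(b+1)$ points.

\begin{lemma}\label{l:grid}
The following holds for all sufficiently small $\eta>0$. If $S\in\Sc^{b,q}$ satisfies $S=\Delta(S)$ and $\ip{Sg(\xi,\tau)}{g(\xi,\tau)}=0$ for every $(\xi,\tau)\in\Gamma_\eta$, then $S=0$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{l:grid}]
Let $L=\ii(\partial_t-\partial_s)$ if $\K=\C$, and $L=\partial_s^2+\partial_t^2$ if $\K=\R$. For every self-adjoint $S$,
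\begin{equation}\label{eq:expand}
\ip{Sg(\xi,\tau)}{g(\xi,\tau)}=(e^{\tau L}S)(\xi,\xi)=\sum_{j\geq0}p_j^S(\xi)\,\tau^j,
\qquad p_j^S(\xi)=\frac{(L^jS)(\xi,\xi)}{j!}.
\end{equation}
The sum is finite. Each $p_j^S$ is a real polynomial that depends linearly on $S$, and its degree is less than $b$ if $S=\Delta(S)$.

\emph{Step 1: the first nonzero coefficient.} Let $S\in\Sc^{b,q}$ be nonzero, with $d$ and $Q$ as in Lemma \ref{l:order}. If $\K=\R$, then $S(s,t)=S(t,s)$, which forces $d$ to be even. So $j_0=\beta d/2$ is an integer in both cases. The operator $L$ is homogeneous of order $2/\beta$. A derivative of $(s-t)^dQ$ contributes on the diagonal only if $d$ differentiations fall on the first factor. Therefore $p_j^S=0$ for $j<j_0$, and
\[
p_{j_0}^S(\xi)=\kappa\,Q(\xi,\xi),\qquad
\kappa=\begin{cases}(-2\ii)^d,&\K=\C,\\ 2^{j_0}\,d!/j_0!,&\K=\R .\end{cases}
\]
If $p_0^S=\dots=p_{\ell-1}^S=0$, then $j_0\geq\ell$, that is, $d\geq2q$. Lemma \ref{l:order} now shows that, for nonzero $S\in\Sc^{b,q}$,
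\begin{equation}\label{eq:sign}
p_0^S=\dots=p_{\ell-1}^S=0\quad\Longrightarrow\quad p_\ell^S\not\equiv0\ \text{ and $p_\ell^S$ does not change sign on $\R$.}
\end{equation}

\emph{Step 2: what the grid measures.} Suppose that $S=\Delta(S)$, that $\norm{S}_2=1$, and that (\ref{eq:expand}) vanishes on $\Gamma_\eta$, where $\eta\leq 1$. In this step the implied constants depend only on $b$ and $q$.

Fix $\xi\in\{0,\dots,b\}$ and let $\tau_1,\dots,\tau_\ell$ be the distinct grid values above it. The divided difference of $\tau^k$ at $\tau_1,\dots,\tau_{j+1}$ is zero for $k<j$. For $k\geq j$ it is the complete homogeneous symmetric polynomial of degree $k-j$ in these nodes. All divided differences of (\ref{eq:expand}) at the grid values vanish. Hence
\begin{equation}\label{eq:dd1}
p_j^S(\xi)=O(\eta)\qquad(0\leq j<\ell).
\end{equation}
For $j=\ell-1$ we keep one more term. Its coefficient is $\tau_1+\dots+\tau_\ell$, so
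\begin{equation}\label{eq:dd2}
p_{\ell-1}^S(\xi)+\eta\Big(\frac{\ell(\ell+1)}2+\ell\,(-1)^\xi\Big)p_\ell^S(\xi)=O(\eta^2).
\end{equation}
Every polynomial $p$ of degree less than $b$ satisfies $\sum_{\xi=0}^b(-1)^\xi\binom b\xi p(\xi)=0$. Multiply (\ref{eq:dd2}) by $(-1)^\xi\binom b\xi$ and sum over $\xi$. On the left only the staggered term survives. After division by $\eta\ell$ we get
\begin{equation}\label{eq:dd3}
\sum_{\xi=0}^b\binom b\xi\,p_\ell^S(\xi)=O(\eta).
\end{equation}

\emph{Step 3: passage to the limit.} If the lemma fails, there are counterexamples of norm one for a sequence $\eta\to0$. A subsequence converges to some $S\in\Sc^{b,q}$ with $S=\Delta(S)$ and $\norm{S}_2=1$. By (\ref{eq:dd1}), the polynomials $p_0^S,\dots,p_{\ell-1}^S$ vanish at $b+1$ points, hence identically. By (\ref{eq:sign}), $p_\ell^S$ is nonzero and does not change sign. By (\ref{eq:dd3}), $\sum_\xi\binom b\xi p_\ell^S(\xi)=0$. So $p_\ell^S$ also vanishes at the $b+1$ nodes. This is impossible, since its degree is less than $b$.
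\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:inner}]
Fix $\eta$ as in Lemma \ref{l:grid}, and list the vectors $g(\xi,\tau)$, $(\xi,\tau)\in\Gamma_\eta$, as $\tilde g_j$. The function
\[
S\mapsto\sum_j|\ip{S\tilde g_j}{\tilde g_j}|+\norm{S-\Delta(S)}_2
\]
is continuous, positively homogeneous, and positive on $\Sc^{b,q}\setminus\{0\}$. By compactness there is $C_0=C_0(b,q)$ such that
\begin{equation}\label{eq:C0}
\norm{S}_2\leq C_0\sum_j|\ip{S\tilde g_j}{\tilde g_j}|+C_0\norm{S-\Delta(S)}_2\qquad(S\in\Sc^{b,q}).
\end{equation}

For $0<\delta<1$ let $W=\mathrm{diag}(1,\delta,\dots,\delta^{b-1})$. If $S\in\Sc^{b,q}$, then $S'=WSW$ lies in the same cone and has entries $\delta^{k+l}S_{kl}$. Hence
\[
\norm{S'}_2\geq\delta^{b-1}\norm{\Delta(S)}_2,\qquad \norm{S'-\Delta(S')}_2\leq\delta^b\norm{S}_2 .
\]
Applying (\ref{eq:C0}) to $S'$ gives
\[
\norm{\Delta(S)}_2\leq C_0\delta^{1-b}\sum_j|\ip{SW\tilde g_j}{W\tilde g_j}|+C_0\delta\,\norm{S}_2 .
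\]
Choose $\delta$ with $C_0\delta\leq\theta$, and put $g_j=(C_0\delta^{1-b})^{1/2}\,W\tilde g_j$.
\end{proof}

\subsection{Analysis of the outer map\label{subsec3.2}}

Given $q$ and $\varepsilon$, choose an integer $r>q$ with $(1+\varepsilon/8)(1-q/r)>1$. Then choose an even integer $b>2(r+q)$ so large that $\rho=(2+\varepsilon/4)/b$ satisfies
\begin{equation}\label{eq:param}
\rho\Big(\frac b2-r-q\Big)\Big(1-\frac qr\Big)>1,\qquad \beta\rho\,(b+1)<2\beta+\varepsilon .
\end{equation}
This is possible because, as $b\to\infty$, the two left-hand sides tend to $(1+\varepsilon/8)(1-q/r)$ and $2\beta+\beta\varepsilon/4$. From now on, constants may depend on $\K,q,\varepsilon$ and on these choices, but not on $n$.

Let $n\geq r+q$ and $M=\lceil\rho n\rceil$. Let $G_1,\dots,G_M\in\K^{b\times n}$ be independent standard Gaussian matrices, and put $C_1=18b$. By Theorem \ref{t:tools}(1), with probability at least $1-2e^{-n}$,
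\begin{equation}\label{eq:opnorm}
\frac1M\sum_{i=1}^MG_i^*G_i\leq C_1I .
\end{equation}
The spectral decomposition of $T$ gives $\norm{G_iTG_i^*}_2\leq\tr(G_i|T|G_i^*)$. So (\ref{eq:opnorm}) implies
\begin{equation}\label{eq:blockupper}
\frac1M\sum_{i=1}^M\norm{G_iTG_i^*}_2\leq C_1\norm{T}_1\qquad(T\in\Sym(\K^n)).
\end{equation}
For $\mathcal I\subset\{1,\dots,M\}$ define the seminorm
\[
N_{\mathcal I}(T)=\frac1M\sum_{i\in\mathcal I}\norm{\Delta(G_iTG_i^*)}_2 .
\]

\begin{proposition}\label{p:outer}
There are constants $a,\gamma>0$ such that, with probability tending to one as $n\to\infty$, inequality (\ref{eq:opnorm}) holds and
\[
N_{\mathcal I}(T)\geq a\,\norm{T}_1
\]
for every $T\in\Sc^{n,q}$ and every $\mathcal I$ with $|\mathcal I|\geq(1-\gamma/2)M$.
\end{proposition}

The proof uses two families of exceptional matrices. For a matrix $A$ with $b$ rows, let $\rk_j(A)$ be the rank of the submatrix formed by its first $j$ rows. Define
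\begin{align*}
\Zc_h&=\{A\in\K^{b\times h}:\ \rk_j(A)+\rk_{b+1-j}(A)\leq h\ \text{ for } 1\leq j\leq b\},\\
\Yc&=\{A\in\K^{b\times r}:\ \rk_{b/2}(A)\leq q\}.
\end{align*}
These sets are semialgebraic and contain $0$. They are closed because rank is lower semicontinuous.

\begin{lemma}\label{l:codim}
\mbox{}
\begin{enumerate}
\item If $A\in\K^{b\times h}$ and $\Delta(A\Theta A^*)=0$ for an invertible self-adjoint $\Theta$, then $A\in\Zc_h$.
\item The real codimension of $\Zc_h$ is at least $\beta h(b/2-h)$.
\item The real codimension of $\Yc$ is $\beta(b/2-q)(r-q)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:avoid}
Let $1\leq h\leq r+q$, and let $\Zc\subset\K^{b\times h}$ be a nonempty closed semialgebraic set of real codimension $e$, where $\rho e>\beta h$. There is $\gamma>0$, independent of $n$, such that the following holds with probability at least $1-2\exp(-n)-\exp(-M)$. For every $U\in\K^{n\times h}$ with $U^*U=I$, at least $\gamma M$ indices $i$ satisfy
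\begin{equation}\label{eq:good}
\norm{G_iU}_2\leq1/\gamma,\qquad\dist(G_iU,\Zc)\geq\gamma .
\end{equation}
Distances are taken in the Frobenius norm.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{l:codim}]
(1) Let $A_j$ consist of the first $j$ rows of $A$. The entries of $A_j\Theta A_{b+1-j}^*$ are the entries of $A\Theta A^*$ with $k\leq j-1$ and $l\leq b-j$. They satisfy $k+l<b$, so they vanish. Thus the range of $\Theta A_{b+1-j}^*$ lies in $\ker A_j$. This gives $\rk_{b+1-j}(A)\leq h-\rk_j(A)$.

(2) Split $\Zc_h$ into finitely many pieces according to the sequence $r_j=\rk_j(A)$, with $r_0=0$. Summing the defining inequalities gives $\sum_{j=1}^br_j\leq bh/2$. On one piece, choose the rows in order. If $r_j=r_{j-1}$, the $j$-th row lies in the span of the preceding rows, which has dimension $r_j$ over $\K$. There are at most $h$ other rows, and each ranges over a subset of $\K^h$. The piece therefore has real dimension at most $\beta(bh/2+h^2)$. The ambient space has real dimension $\beta bh$.

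(3) This is the usual codimension of the matrices of rank at most $q$ in $\K^{(b/2)\times r}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:avoid}]
Choose $0<\zeta<1/3$ with $(1-3\zeta)\rho e>\beta h$, and put $R=(C_1h/\zeta)^{1/2}$. Let $0<t<1$. The matrices $U$ with $U^*U=I$ lie on a sphere of radius $\sqrt h$ in a real space of dimension $\beta hn$. So they contain a $t$-net $\mathcal U$ with at most $(3\sqrt h/t)^{\beta hn}$ elements.

For a fixed $U'\in\mathcal U$, the matrices $G_iU'$ are independent standard Gaussian $b\times h$ matrices. Call $i$ \emph{exceptional} for $U'$ if
\[
\norm{G_iU'}_2\leq R\quad\text{and}\quad\dist(G_iU',\Zc)\leq(R+1)t .
\]
Apply Theorem \ref{t:tools}(2) to the part of $\Zc$ in the ball of radius $2R+1$. Since the Gaussian density is bounded, each index is exceptional with probability at most $C_2t^e$, where $C_2$ does not depend on $t$ or $n$.

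Take $t$ so small that $C_2t^e\leq1$. Because $n\leq M/\rho$, the probability that some $U'\in\mathcal U$ has at least $(1-3\zeta)M$ exceptional indices is at most
\[
\Big[\,2\,(3\sqrt h/t)^{\beta h/\rho}\,(C_2t^e)^{1-3\zeta}\Big]^M .
\]
The power of $t$ inside the bracket is positive. Fix $t$, independently of $n$, so that the bracket is at most $\exp(-1)$.

Assume that no such $U'$ exists and that (\ref{eq:opnorm}) holds. Given $U$, pick $U'\in\mathcal U$ with $\norm{U-U'}_2\leq t$. By (\ref{eq:opnorm}),
\[
\sum_i\norm{G_iU'}_2^2\leq C_1hM,\qquad\sum_i\norm{G_i(U-U')}_2^2\leq C_1t^2M .
\]
So at most $\zeta M$ indices have $\norm{G_iU'}_2>R$, and at most $\zeta M$ have $\norm{G_i(U-U')}_2>Rt$. Remove these indices and the exceptional ones. At least $\zeta M$ remain, and they satisfy $\norm{G_iU}_2\leq2R$ and $\dist(G_iU,\Zc)\geq t$. Take $\gamma=\min\{\zeta,t,1/(2R)\}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:outer}]
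By (\ref{eq:param}) and Lemma \ref{l:codim}, Lemma \ref{l:avoid} applies to $\Zc_1,\dots,\Zc_{r+q}$ and to $\Yc$. Let $\gamma$ be the smallest of the resulting constants. We work on the event where all these conclusions and (\ref{eq:opnorm}) hold. Its probability tends to one.

Fix $\mathcal I$ with $|\mathcal I|\geq(1-\gamma/2)M$ and write $N=N_{\mathcal I}$. For each of the sets above and each $U$, at least $\gamma M/2$ indices in $\mathcal I$ satisfy (\ref{eq:good}). Also $N(T)\leq C_1\norm{T}_1$ by (\ref{eq:blockupper}). None of the constants below depends on $\mathcal I$.

\emph{Step 1: operators of bounded rank.} We claim that for $0\leq h\leq r+q$ there is a constant $a_h\in(0,C_1]$ such that
\begin{equation}\label{eq:lowrank}
N(T)\geq a_h\norm{T}_1\qquad\text{for all self-adjoint $T$ of rank at most $h$.}
\end{equation}
Take $a_0=C_1$ and argue by induction. Let $\norm{T}_1=1$. Write $T=U\Theta U^*$, where $U\in\K^{n\times h}$, $U^*U=I$, and $\Theta$ is real and diagonal. Put $\epsilon_h=a_{h-1}/(4C_1)\leq1/4$.

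Suppose that some diagonal entry of $\Theta$ has modulus less than $\epsilon_h$. Setting it to zero gives an operator of rank at most $h-1$. Hence
\[
N(T)\geq\tfrac34a_{h-1}-C_1\epsilon_h=\tfrac12a_{h-1}.
\]

Otherwise, consider all pairs $(A,\Theta)$, with $\Theta$ real and diagonal, such that
\[
\norm{A}_2\leq1/\gamma,\quad\dist(A,\Zc_h)\geq\gamma,\quad\norm{\Theta}_1=1,\quad\min_k|\Theta_{kk}|\geq\epsilon_h .
\]
They form a compact set that does not depend on $n$. By Lemma \ref{l:codim}(1), $\norm{\Delta(A\Theta A^*)}_2$ has no zero there, so it is at least some $\mu_h>0$. The pair $(G_iU,\Theta)$ lies in this set for at least $\gamma M/2$ indices $i\in\mathcal I$. Thus $N(T)\geq\gamma\mu_h/2$. This proves (\ref{eq:lowrank}) with $a_h=\frac12\min\{a_{h-1},\gamma\mu_h\}$.

\emph{Step 2: reduction to bounded rank.} Let $T\in\Sc^{n,q}$, and write $T=Y-ZZ^*$ with $Y\geq0$ and $Z\in\K^{n\times q}$. Let $G_i'$ consist of the first $b/2$ rows of $G_i$. Let $\Pi_i$ be the orthogonal projection of $\K^{b/2}$ onto the orthogonal complement of the range of $G_i'Z$. Define
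\[
\Lambda=\frac1M\sum_{i\in\mathcal I}(G_i')^*\,\Pi_i\,G_i'\ \geq0 .
\]
Then $\Lambda Z=0$. The matrix $G_i'T(G_i')^*$ is a submatrix of $\Delta(G_iTG_i^*)$, and $\norm{\Pi_i}_2\leq\sqrt b$. Therefore
\begin{equation}\label{eq:trace}
\tr(\Lambda Y)=\tr(\Lambda T)=\frac1M\sum_{i\in\mathcal I}\tr\big(\Pi_iG_i'T(G_i')^*\big)\leq\sqrt b\,N(T).
\end{equation}

Let the columns of $U\in\K^{n\times r}$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $\Lambda$. The matrix $(I-\Pi_i)G_i'U$ has rank at most $q$. Putting it in place of the first $b/2$ rows of $G_iU$ produces an element of $\Yc$. Hence $\norm{\Pi_iG_i'U}_2\geq\dist(G_iU,\Yc)$, and
\[
\tr(U^*\Lambda U)=\frac1M\sum_{i\in\mathcal I}\norm{\Pi_iG_i'U}_2^2\geq\frac{\gamma^3}2 .
\]
So the $r$-th smallest eigenvalue of $\Lambda$ is at least $\gamma^3/(2r)$, and $\Lambda\geq\frac{\gamma^3}{2r}(I-UU^*)$.

Let $Y_r$ be the part of $Y$ that keeps its $r$ largest eigenvalues. By Ky Fan's maximum principle, $\tr(U^*YU)\leq\tr Y_r$. Together with (\ref{eq:trace}) this gives
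\[
\norm{Y-Y_r}_1\leq\tr\big((I-UU^*)Y\big)\leq C_3N(T),\qquad C_3=2r\sqrt b\,/\gamma^3 .
\]
The operator $T'=Y_r-ZZ^*$ has rank at most $r+q$, and $\norm{T-T'}_1\leq C_3N(T)$. By Step 1,
\[
a_{r+q}\norm{T'}_1\leq N(T')\leq N(T)+C_1\norm{T-T'}_1\leq(1+C_1C_3)N(T).
\]
We conclude that $\norm{T}_1\leq\big(C_3+(1+C_1C_3)/a_{r+q}\big)N(T)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main} and its corollaries\label{subsec3.3}}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
Fix $r,b,\rho$ as in (\ref{eq:param}), and take $a,\gamma$ from Proposition \ref{p:outer}. These constants do not involve the inner frame. Now take the vectors $g_j$ from Proposition \ref{p:inner} with $\theta=a/(2C_1)$.

\emph{Large dimensions.} Choose $n_0\geq r+q$ so that, for $n\geq n_0$, the event of Proposition \ref{p:outer} has positive probability and
\[
\beta q(b+1)\lceil\rho n\rceil\leq(2\beta+\varepsilon)qn .
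\]
The second inequality in (\ref{eq:param}) makes this possible. For such an $n$, fix $G_1,\dots,G_M$ in that event and define
\begin{equation}\label{eq:frame}
\varphi_{ij}=M^{-1/2}\,G_i^*g_j,\qquad 1\leq i\leq M,\quad1\leq j\leq\beta q(b+1).
\end{equation}
By (\ref{eq:opnorm}), this family has upper bound $B=C_1\sum_j\norm{g_j}^2$, which does not depend on $n$.

Delete at most $\gamma\rho n/2$ of the vectors, and let $\mathcal I$ be the set of blocks $i$ that lose none. Then $|\mathcal I|\geq(1-\gamma/2)M$. For $T\in\Sc^{n,q}$, each $G_iTG_i^*$ lies in $\Sc^{b,q}$. Apply (\ref{eq:inner}) to these matrices, sum over $i\in\mathcal I$, and use (\ref{eq:blockupper}):
\[
a\norm{T}_1\leq N_{\mathcal I}(T)\leq\sum_{i\in\mathcal I}\sum_j|\ip{T\varphi_{ij}}{\varphi_{ij}}|+\theta C_1\norm{T}_1 .
\]
By the choice of $\theta$,
\begin{equation}\label{eq:prelim}
\sum_{i\in\mathcal I}\sum_j|\ip{T\varphi_{ij}}{\varphi_{ij}}|\geq\frac a2\,\norm{T}_1\qquad(T\in\Sc^{n,q}).
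\end{equation}

Taking $T=xx^*$ shows that the frame operator $F=\sum_{i,j}\varphi_{ij}\varphi_{ij}^*$ of the full family is invertible. The vectors $f_{ij}=F^{-1/2}\varphi_{ij}$ form a Parseval frame. For $T\in\Sc^{n,q}$, the operator $\tilde T=F^{-1/2}TF^{-1/2}$ lies in $\Sc^{n,q}$ and satisfies
\[
\ip{Tf_{ij}}{f_{ij}}=\ip{\tilde T\varphi_{ij}}{\varphi_{ij}},\qquad\norm{T}_1\leq B\norm{\tilde T}_1 .
\]
So (\ref{eq:prelim}) gives the lower bound in (\ref{eq:main}), including the statement about deletions, whenever $c\leq\min\{a/(2B),\gamma\rho/2\}$. The upper bound is (\ref{eq:upper}).

\emph{Small dimensions.} Let $n<n_0$, and apply Lemma \ref{l:grid} with block length $2n-1$. A matrix supported in the upper left $n\times n$ corner equals its triangular part. Keeping the first $n$ coordinates of the grid vectors therefore gives $2\beta qn$ vectors in $\K^n$ with $\ker\Ac\cap\Sc^{n,q}=\{0\}$. They span $\K^n$, and they can be made Parseval as above. By compactness, (\ref{eq:main}) holds with some constant $c_n>0$.

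Finally, decrease $c$ so that $c<1/n_0$ and $c\leq c_n$ for all $n<n_0$. In these dimensions no coordinate may then be deleted.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:threshold}]
We have $\Sc^{q,q}\subset\Sc^{p,q}\subset\Sc^{n,q}$. By Theorem \ref{t:main}, every number above $4q$ is a stable redundancy. By Theorem \ref{t:known}(1), no number below $4q$ is.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:dual}]
Let $\mathcal K$ be the closure of the convex cone $\{Y-tP:\ Y\geq0,\ t\geq0\}$. It is contained in $\Sc^{n,q}$. Write $\Lambda_w=\sum_kw_kf_kf_k^*$. For $T\in\mathcal K$,
\[
\max_{w\in[-1,1]^m}\tr(\Lambda_wT)=\norm{\Ac(T)}_1\geq c\norm{T}_1\geq c\tr\big((I-P)T\big).
\]
Apply the minimax theorem on the compact convex sets $[-1,1]^m$ and $\{T\in\mathcal K:\norm{T}_1\leq1\}$. It yields one $w$ such that $\tr(\Lambda_wT)\geq c\tr((I-P)T)$ for all $T\in\mathcal K$.

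Letting $T$ range over the nonnegative operators gives $\Lambda_w\geq c(I-P)\geq 0$. The choice $T=-P$ gives $\tr(\Lambda_wP)\leq0$, so $\Lambda_wP=0$. Since the frame is Parseval, $\Lambda_w\leq I$. Hence $\Lambda_w=(I-P)\Lambda_w(I-P)\leq I-P$.
\end{proof}

\section{Performance Bounds for Convex Reconstruction\label{sec4}}

Unless stated otherwise, the frame and the constant $c$ in this section are those of Theorem \ref{t:main}.

\subsection{Lipschitz bounds for PhaseLift}

For $X\geq0$ let $X_q$ keep the $q$ largest eigenvalues of $X$, and put $e_q(X)=\norm{X-X_q}_1$. Given data $y\in\R^m$, we use the form of PhaseLift studied in \cite{CL14}:
\begin{equation}\label{eq:PL}
\hat X\in\operatorname*{argmin}_{Y\geq0}\ \norm{\Ac(Y)-y}_1 .
\end{equation}
This semidefinite program has no tuning parameter. A minimizer exists because $\norm{\Ac(Y)}_1=\tr Y$ for $Y\geq0$.

\begin{thm}\label{t:PL}
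\mbox{}
\begin{enumerate}
\item For all $X,Y\geq0$,
\[
c\,\norm{X-Y}_1\leq\norm{\Ac(X)-\Ac(Y)}_1+2\min\{e_q(X),e_q(Y)\}.
\]
\item Let $X\geq0$, $\nu\in\R^m$ and $y=\Ac(X)+\nu$. Every solution of (\ref{eq:PL}) satisfies
\[
\norm{\hat X-X}_1\leq\frac2c\big(\norm{\nu}_1+e_q(X)\big).
\]
\item Let $x\neq0$ and $y=\alpha(x)+\nu$. Let $\hat x$ be a leading unit eigenvector of $\hat X$ multiplied by the square root of its eigenvalue. Then
\[
\min_{z\in\K,\,|z|=1}\norm{x-z\hat x}\leq\frac{4\norm{\nu}_1}{c\,\norm{x}} .
\]
\end{enumerate}
\end{thm}

\begin{proof}[\bf Proof]
(1) Since $Y-X_q\in\Sc^{n,q}$, inequalities (\ref{eq:main}) and (\ref{eq:upper}) give
\[
c\norm{Y-X_q}_1\leq\norm{\Ac(Y)-\Ac(X)}_1+e_q(X).
\]
Add $c\norm{X_q-X}_1\leq e_q(X)$. The same argument applies with $X$ and $Y$ exchanged.

(2) The operator $X$ is feasible in (\ref{eq:PL}), so $\norm{\Ac(\hat X)-\Ac(X)}_1\leq2\norm{\nu}_1$. Now apply (1).

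(3) The operator $\hat x\hat x^*$ is a best approximation of rank at most one to $\hat X$ in the nuclear norm. Hence $\norm{\hat x\hat x^*-xx^*}_1\leq2\norm{\hat X-xx^*}_1\leq4\norm{\nu}_1/c$. Choose the phase of $\hat x$ so that $\ip{\hat x}{x}\geq0$. The formula for the nuclear norm on $\Sc^{1,1}$ \cite[Section 3]{Bal16} gives
\[
\norm{\hat x\hat x^*-xx^*}_1=\sqrt{(\norm{x}^2+\norm{\hat x}^2)^2-4\ip{\hat x}{x}^2}=\norm{x-\hat x}\,\norm{x+\hat x}.
\]
The claim follows from $\norm{x+\hat x}\geq\norm{x}$.
\end{proof}

Part (1) also certifies a reconstruction after the fact. If some $Y\geq0$ of rank at most $q$ nearly reproduces $\Ac(X)$, then $X\geq0$ is close to $Y$, with no prior assumption on the rank of $X$.

\subsection{The Cram\'er--Rao lower bound}

In the rest of this section $\K=\C$ and $q=1$. Consider the model $y=\alpha(x)+\nu$ with $\nu\sim\mathcal N(0,\sigma^2I)$. Following \cite[Section 4]{Bal16}, fix the global phase by a unit vector $z_0$ with $\ip{x}{z_0}>0$. On the real space $E=\{v\in\C^n:\mathrm{Im}\ip{v}{z_0}=0\}$, of dimension $2n-1$, let $R_x$ be the symmetric operator with quadratic form
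\begin{equation}\label{eq:fisher}
v\mapsto\sum_k\big(\mathrm{Re}(\ip{v}{f_k}\ip{f_k}{x})\big)^2 .
\end{equation}
For an injective frame $R_x$ is invertible, and the Cram\'er--Rao bound on the mean-square error of an unbiased estimator is $\mathrm{CRLB}(x)=\frac{\sigma^2}4\tr R_x^{-1}$ \cite[Section 4]{Bal16}.

\begin{thm}\label{t:CR}
Let $x\in\C^n$ be nonzero and let $\sigma>0$.
\begin{enumerate}
\item Every injective Parseval frame for $\C^n$, of any size, and every admissible $z_0$ satisfy
\[
\mathrm{CRLB}(x)\geq\frac{n^2\sigma^2}{4\norm{x}^2}.
\]
\item For the frames of Theorem \ref{t:main}, the estimator $\hat x$ of Theorem \ref{t:PL} satisfies
\[
\E\min_{|z|=1}\norm{x-z\hat x}^2\leq\frac{64(4+\varepsilon)^2}{c^2}\cdot\frac{n^2\sigma^2}{4\norm{x}^2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}[\bf Proof]
(1) At most $n-1$ indices have $|\ip{x}{f_k}|^2>\norm{x}^2/n$. The corresponding terms of (\ref{eq:fisher}) vanish on a subspace of $E$ of dimension at least $n$. On that subspace the form is at most $\norm{x}^2\norm{v}^2/n$. So $R_x$ has at least $n$ eigenvalues not exceeding $\norm{x}^2/n$, and $\tr R_x^{-1}\geq n^2/\norm{x}^2$.

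(2) Combine Theorem \ref{t:PL}(3) with $\E\norm{\nu}_1^2\leq m^2\sigma^2$ and $m\leq(4+\varepsilon)n$.
\end{proof}

The two bounds differ by a factor that does not depend on $n$, $x$ or $\sigma$. We do not assert that $\hat x$ is unbiased.

\subsection{Assumption A and the regularized least-square criterion}

The error estimate of \cite[Section 5]{Bal16} is stated in terms of the largest constant $A_3$ such that $A_3\norm{T}_1^2\leq\norm{\Ac(T)}_2^2$ on $\Sc^{2,1}$. Assumption~A is equivalent to $A_3>0$. The estimate applies once the algorithm has brought its criterion down to the value at the true signal. In lifted form that criterion is
\[
J_1(X)=\norm{y-\Ac(X)}_2^2+2(\lambda+\mu)\norm{X}_1-2\mu\tr X,\qquad X\in\Sc^{1,1}.
\]
The function $J_1$ is convex, but the set $\Sc^{1,1}$ is not. For our frames the constraint can be dropped.

\begin{thm}\label{t:J}
Take a frame from Theorem \ref{t:main} with $\K=\C$ and $q=1$.
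\begin{enumerate}
\item Assumption A holds with $A_3\geq c^2/((4+\varepsilon)n)$. Every Parseval frame for $\C^n$ has $A_3\leq1/n$.
\item Let $\lambda\geq0$, $\mu>0$ and $y=\alpha(x)+\nu$, and put $\omega=\norm{\nu}_2+\lambda\sqrt m$. Every $X\in\Sym(\C^n)$ with $J_1(X)\leq J_1(xx^*)$ satisfies
\[
\norm{X-xx^*}_1\leq\frac{2\sqrt m\,\omega}{c}+\frac{\omega^2}{2c\mu}.
\]
In particular $J_1$ attains its minimum on $\Sym(\C^n)$, and every minimizer obeys this bound.
\end{enumerate}
\end{thm}

\begin{proof}[\bf Proof]
(1) The lower bound follows from (\ref{eq:main}) and $\norm{\Ac(T)}_1^2\leq m\norm{\Ac(T)}_2^2$. For the upper bound take a unit vector $x=z_0$. The proof of Theorem \ref{t:CR}(1) gives a unit vector $v\in E$ at which (\ref{eq:fisher}) is at most $1/n$; that step does not use injectivity. Since $\ip{v}{x}$ is real, $T=\frac12(xv^*+vx^*)\in\Sc^{1,1}$ has nuclear norm one. It satisfies $\norm{\Ac(T)}_2^2\leq1/n$.

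(2) Split $X=X_+-X_-$ into its positive and negative parts. Put $t=\tr X_-$ and $s=\norm{y-\Ac(X)}_2$. Then $J_1(X)=s^2+2\lambda\norm{X}_1+4\mu t$. By (\ref{eq:upper}),
\[
\norm{x}^2-\norm{X}_1\leq\tr(xx^*-X)\leq\norm{\Ac(X-xx^*)}_1\leq\sqrt m\,(s+\norm{\nu}_2).
\]
The hypothesis therefore gives $s^2+4\mu t\leq\norm{\nu}_2^2+2\lambda\sqrt m\,(s+\norm{\nu}_2)$, that is,
\[
(s-\lambda\sqrt m)^2+4\mu t\leq\omega^2 .
\]
Hence $s+\norm{\nu}_2\leq2\omega$ and $t\leq\omega^2/(4\mu)$. Since $X_+-xx^*\in\Sc^{n,1}$,
\[
c\norm{X_+-xx^*}_1\leq\norm{\Ac(X-xx^*)}_1+t\leq2\sqrt m\,\omega+t .
\]
Adding $c\norm{X_-}_1\leq t$ proves the bound. It also shows that the sublevel set $\{J_1\leq J_1(xx^*)\}$ is compact, so the minimum is attained.
\end{proof}

\section{Conclusions\label{sec5}}

For fixed $q$, redundancy $4q$ is the threshold in $\C^n$ for telling apart nonnegative operators of rank at most $q$. We have shown that it is also the threshold for separating them from all nonnegative operators with a constant independent of the dimension. In particular, suitable frames of redundancy $4+\varepsilon$ satisfy Assumption~A with a constant of optimal order. They allow every signal to be recovered stably by a convex program.

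Three questions are left open. The constant $c(q,\varepsilon)$ comes from compactness arguments and may be very small, so its true size is unknown, and ranks that grow with $n$ are not covered. The outer map is random, and we have no deterministic replacement for it. In the real case we have shown the count $(2+\varepsilon)qn$ to be asymptotically optimal only for $q=1$.

\end{document}
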